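# One-Shot Private $k$-PCA with Ky Fan Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The simplest private PCA algorithm adds a symmetric Gaussian matrix $G$ to a $d\times d$ matrix $A$ and reports the top $k$ eigenvectors. Its standard privacy proof protects all of $A+G$, so the noise must cover the Frobenius sensitivity of $A$. Düngler and Sanyal (2026) pay only for the action of a sample on $k$ directions, using an iteration with fresh noise in every round. We ask whether the one-shot algorithm is already private at this smaller scale, and prove that it is. For every $A$, with no eigengap or norm bound, it suffices to calibrate $G$ to the Ky Fan $(2,k)$ sensitivity, up to logarithmic factors. Modulo multiples of the identity, this norm is also necessary for every perturbation when $k\le d/2$. The noise falls by a factor of up to $\sqrt{d/k}$.

Under spectral-norm adjacency, this gives rank-$k$ approximation with additive error $\tilde O(\sqrt{dk}/\varepsilon)$, which we show is optimal. An input-dependent form of the theorem gives a one-shot algorithm for stochastic $k$-PCA. It replaces the spectral factor $\kappa^{3/2}$ of adaptive private Oja by $\kappa$ and needs no dimension-dependent minimum sample size.

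## 1 Introduction

Private $k$-PCA asks for the $k$ leading eigenvectors of a symmetric matrix $A$ computed from sensitive records. In the stochastic version, $A$ is an average of independent matrices with common mean $\Sigma$. The oldest method adds a symmetric Gaussian matrix $G$ and diagonalizes (Blum et al., 2005; Dwork et al., 2014). Its privacy proof treats diagonalization as post-processing. If one record can change $A$ by $E$, the noise is therefore calibrated to $\|E\|_F$.

Iterative methods only have to hide $EQ$, where $Q$ is the current $d\times k$ iterate (Hardt and Price, 2014; Liu et al., 2022). Düngler and Sanyal (2026) show that the noise of such a step can be written as $GQ$, with $G$ drawn from the Gaussian Orthogonal Ensemble. Each of their steps thus multiplies by a perturbed matrix whose noise is too small to make the matrix itself private. They set aside perturbing the full matrix, because this appears to require noise at the scale of a whole sample. Their representation suggests a question.

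> *Draw $G$ once, at the small scale, and return the exact top $k$ eigenvectors of $A+G$. Is this private?*

Composition does not answer it, since the number of products needed to find these eigenvectors grows as the gaps of $A+G$ close.

**Our Contributions.** Our first contribution is a positive answer for every input matrix. It is a matrix analogue of report-noisy-max, in which a noisy vector is not private but the location of its maximum is (Dwork and Roth, 2014). Write $\|E\|_{(2,k)}$ for the $\ell_2$ norm of the $k$ largest singular values of $E$.

**Corollary (Informal version of Corollary 1 and Proposition 1).** *Let $k\le d/2$. The noise level at which the top $k$ eigenvectors of $A+G$ and $A+E+G$ become $(\varepsilon,\delta)$-indistinguishable for all $A$ is*
$$\sigma=\tilde\Theta\Big(\min_{c\in\mathbb R}\|E-cI\|_{(2,k)}\big/\varepsilon\Big).$$

The gaps between the top $k+1$ eigenvalues may be released too, but the eigenvalues themselves may not (Example 1). The gaps suffice for optimal gap-free low-rank approximation (Theorem 2).

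Our second contribution is that the privacy loss at a given $A$ is controlled by the action of $E$ on the individual eigenvectors of $A$ (Theorem 1). This can be much smaller than $\|E\|_2$, even when $E$ has rank one. With a filter for atypical records, it makes full-matrix perturbation work at the projected scale in the model of Düngler and Sanyal (Theorem 3).

Section 2 sets up the problem and explains the proof. Section 3 gives the privacy theorem, Section 4 treats stochastic PCA, and Section 5 discusses related work. Proofs are in the appendices.

## 2 Problem Formulation

Throughout, $1\le k<d$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. The letter $C$ denotes absolute constants, and $\tilde O$ hides polylogarithmic factors. For a symmetric matrix $W$ with eigenvalues $\lambda_1(W)\ge\dots\ge\lambda_d(W)$ and eigenvectors $v_i$, define the *soft truncation*
$$T_k(W)=\sum_{i\le k}\big(\lambda_i(W)-\lambda_{k+1}(W)\big)v_iv_i^\top .$$
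When the spectrum is simple, $T_k(W)$ determines $v_1,\dots,v_k$ up to sign. With sufficiently large constants, we fix
$$L=C\log(2d/\delta),\qquad \Gamma=C\big(\sqrt k\,L^{3/2}+L^3\big).$$

**Definition 1 (Differential privacy).** We write $Y\approx_{\varepsilon,\delta}Y'$ if $\Pr(Y\in\mathcal S)\le e^\varepsilon\Pr(Y'\in\mathcal S)+\delta$ for all measurable $\mathcal S$, and likewise with $Y,Y'$ exchanged. An algorithm is $(\varepsilon,\delta)$-DP if this holds for its outputs on any two neighboring inputs.

**Definition 2 (GOE).** A matrix $G\sim\mathrm{GOE}_d(\sigma^2)$ has density proportional to $\exp(-\|G\|_F^2/4\sigma^2)$ on symmetric matrices. Its off-diagonal entries have variance $\sigma^2$.

The usual Gaussian mechanism gives
$$A+G\approx_{\varepsilon,\delta}A'+G\quad\text{if}\quad\sigma\ge C\|A-A'\|_F\sqrt{\log(1/\delta)}/\varepsilon. \tag{1}$$
We will replace the Frobenius norm by the following quantity.

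**Definition 3 (Projected norm).** For symmetric $A,E$ and $\sigma>0$, let
$$\|E\|_{A,\sigma}=\sup\Big\{\frac{\|EH\|_F}{\|H\|_F}:\ H=(A-\omega I)^{-1},\ \omega\in\mathbb C\setminus\mathbb R,\ \sigma\|H\|_F\le1\Big\}.$$

This norm is nonincreasing in $\sigma$. For any orthonormal eigenbasis $(u_i)$ of $A$, the squared ratio is a weighted average of the numbers $\|Eu_i\|_2^2$. The weights become uniform as $\omega\to i\infty$. Hence
$$\|E\|_F/\sqrt d\le\|E\|_{A,\sigma}\le\max_i\|Eu_i\|_2\le\|E\|_2 . \tag{2}$$

For stochastic PCA we use the model of Düngler and Sanyal (2026). We state their fourth condition through the tail bound it implies. The model is used only for utility.

**Assumption A.** The matrices $A_1,\dots,A_n$ are independent and symmetric, and satisfy the following.

- **A.1** $\mathbb EA_i=\Sigma\succeq0$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and top-$k$ eigenvectors $V_k$.
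- **A.2** $\|A_i-\Sigma\|_{(2,k)}\le\lambda_1M$ almost surely.
- **A.3** $\|\mathbb E(A_i-\Sigma)^2\|_2\le\lambda_1^2V$.
- **A.4** $\Pr\big(|u^\top(A_i-\Sigma)v|>K\gamma\lambda_1\log^a(2/\vartheta)\big)\le\vartheta$ for all unit $u,v$ and $\vartheta\in(0,1)$.

We write $\Delta_k=\lambda_k-\lambda_{k+1}$ and $\kappa=\lambda_1/\Delta_k$.

### 2.1 Theoretical Warmup

Two observations show how much one can hope for. The first comes from inputs with a very large eigengap.

**Proposition 1 (The Ky Fan norm is necessary).** *Let $k\le d/2$, let $E$ be symmetric, and put $s=\min_c\|E-cI\|_{(2,k)}$. Suppose the top-$k$ eigenspaces of $A+G$ and $A+E+G$ are $(\varepsilon,\delta)$-indistinguishable for every $A$, where $G\sim\mathrm{GOE}_d(\sigma^2)$. Then $\mathcal N(0,\sigma^2)\approx_{\varepsilon,\delta}\mathcal N(s/2,\sigma^2)$. In particular, $\sigma=\Omega(s/\varepsilon)$ when $\delta\le\varepsilon\le1/10$.*

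**Example 1 (Eigenvalues leak).** Take $A=0$ and $A'=I$. We have $\lambda_1(G)=2\sigma\sqrt d+O_P(\sigma d^{-1/6})$ (Tracy and Widom, 1996). If $\sigma=o(d^{1/6})$, the top noisy eigenvalue distinguishes the two inputs with probability tending to one. Our theorem therefore fails for the ordinary truncated eigendecomposition, and this is why $T_k$ subtracts $\lambda_{k+1}$.

The positive result starts from a decomposition. Let $P$ project onto the top $j>k$ eigenvectors of $W=A+G$, and put $\Pi=I-P$. Adding $cP+\Pi E\Pi$ to $W$ leaves $T_k(W)$ unchanged, provided the spectra of the two blocks do not cross. The rest of $E$ has rank at most $2j$, so the noise can absorb it cheaply.

The difficulty is that $P$ depends on the noise. The change of variables has a Jacobian involving inverse gaps of $W$, and these can be polynomially large in $d$. We show that where the eigenvalues of $W$ are crowded, $E$ acts on the corresponding eigenvectors almost as a scalar. For a suitable $c$, the two effects cancel. This compares the output densities up to polynomial factors. Log-concavity in $A$ then turns the crude comparison into a privacy loss of $\varepsilon$.

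## 3 One-Shot Private $k$-PCA

> **Algorithm 1 (Report Noisy Eigenvectors).** Input: symmetric $A$, rank $k$, noise level $\sigma$.
> 1. Draw $G\sim\mathrm{GOE}_d(\sigma^2)$.
> 2. Return $T_k(A+G)$.

**Theorem 1 (Privacy of Algorithm 1).** *For all symmetric $A,A'$ with $\|A'-A\|_{A,\sigma/2}\le\varepsilon\sigma/\Gamma$,*
$$T_k(A+G)\approx_{\varepsilon,\delta}T_k(A'+G).$$

**Corollary 1 (Ky Fan sensitivity).** *If neighboring inputs satisfy $\min_c\|A-A'-cI\|_{(2,k)}\le s$, then Algorithm 1 is $(\varepsilon,\delta)$-DP whenever*
$$\sigma\ge\frac{Cs}{\varepsilon}\Big(L^{3/2}+\frac{L^3}{\sqrt k}\Big).$$

Suppose neighbors differ by at most one in spectral norm. Then (1) asks for $\sigma$ of order $\sqrt d/\varepsilon$, while Theorem 1 asks for $\tilde O(\sqrt k/\varepsilon)$. The resulting error is optimal among all private algorithms.

**Theorem 2 (Utility of Algorithm 1).** *Call $A,A'$ neighbors if $\|A-A'\|_2\le1$.*

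1. *With $\sigma=\Gamma/\varepsilon$, Algorithm 1 is $(\varepsilon,\delta)$-DP, and for every $A\succeq0$,*
$$\mathbb E\|A-T_k(A+G)\|_2\le\lambda_{k+1}(A)+\tilde O\big(\sqrt{dk}/\varepsilon\big).$$
2. *Let $d>400$, $k\le d/2$, $\varepsilon\ge1/d$ and $\delta\le\varepsilon/d$. Every $(\varepsilon,\delta)$-DP estimator $\hat A$ has $\mathbb E\|A-\hat A\|_2=\Omega(\sqrt{dk}/\varepsilon)$ for some $A\succeq0$ of rank $k$.*

## 4 Stochastic $k$-PCA at the Projected Scale

Datasets are now neighbors if they differ in one sample. Under Assumption A.4, the fluctuation $A_i-\Sigma$ maps a fixed unit vector to one of length $\tilde O(K\gamma\lambda_1\sqrt d)$. The other samples are independent of $A_i$, so (2) applies in the eigenbasis of their average. Theorem 1 therefore protects a typical sample with noise $\tilde O(K\gamma\lambda_1\sqrt{dk}/(\varepsilon n))$.

To protect every dataset, we first remove atypical samples. The ladder of thresholds below is adapted from Brown, Hopkins and Smith (2023). Given a radius $r>0$ and a large constant $C_1$, set
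$$b=\Big\lceil\frac{4\log(1/\delta)}\varepsilon\Big\rceil,\quad h=\frac{4r}n,\quad\sigma=\frac{C_1\Gamma r}{\varepsilon n},\quad\sigma_\ell=\frac\sigma8+2\ell h,\quad r_\ell=re^{24\ell h/\sigma}.$$
Let $\bar A_{\mathcal I}$ be the average of the samples indexed by $\mathcal I\subseteq[n]$. Call $\mathcal I$ *$\ell$-good* if $|\mathcal I|\ge n-\ell$ and $\|A_i-A_j\|_{\bar A_{\mathcal I},\sigma_\ell}\le r_\ell$ for all $i,j\in\mathcal I$.

> **Algorithm 2 (Filtered Noisy Eigenvectors).** Input: $A_1,\dots,A_n$, rank $k$, radius $r$, parameters $(\varepsilon,\delta)$.
> 1. Let $\ell_i$ be the least integer $0\le\ell<2b$ such that $i$ lies in an $\ell$-good set. If there is none, set $\ell_i=2b$.
> 2. If $\min_i\ell_i+\mathrm{Lap}(2/\varepsilon)\ge b/2$, return $\perp$.
> 3. Set $w_i=\min\{1,2-\ell_i/b\}$ and $\bar A_w=\sum_iw_iA_i/\sum_iw_i$, with $0/0=0$.
> 4. Run Algorithm 1 on $\bar A_w$ with noise level $\sigma$.

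**Lemma 1 (Privacy of Algorithm 2).** *For every $r>0$ and $n\ge10b$, Algorithm 2 is $(\varepsilon,\delta)$-DP.*

**Theorem 3 (Utility of Algorithm 2).** *Let Assumption A hold, let $n\ge10b$, and set $r=4K\gamma\lambda_1\sqrt d\log^a(4nd^2/\zeta)$. With probability at least $1-\zeta-\delta$, the output $\hat\Sigma$ satisfies*
$$\|\Sigma-\hat\Sigma\|_2\le\lambda_{k+1}+\lambda_1\,\tilde O\Big(\sqrt{\frac Vn}+\frac Mn+\frac{K\gamma d\sqrt k}{\varepsilon n}\Big).$$
*If $\Delta_k>0$, the projector $\hat P$ onto the range of $\hat\Sigma$ also satisfies*
$$\|\hat P-V_kV_k^\top\|_F\le\kappa\,\tilde O\Big(\sqrt{\frac{kV}n}+\frac{\sqrt kM}n+\frac{K\gamma dk}{\varepsilon n}\Big).$$

*Remark.* The bound of Düngler and Sanyal for AdaDPO has $\kappa^{3/2}$ on the last two terms. Among other conditions, it requires $n\gtrsim\kappa^{3/2}(K\gamma+1)k^{3/2}d/(\varepsilon\zeta)$. Their methods retain other advantages. They make one pass, estimate the range privately, and with the tangent refinement gain a further factor when $\lambda_{k+1}\ll\lambda_1$. Algorithm 2 takes $r$ as input, and its filter may inspect $n^{O(b)}$ subsets on adversarial data. Under Assumption A, with probability $1-\zeta$, it only has to check that $[n]$ is $0$-good.

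## 5 Related Work and Conclusion

**Related Work.** Mangoubi and Vishnoi (2025) and Tran, Vishnoi and Vu (2025) sharpen the *utility* analysis of Gaussian input perturbation while keeping the calibration (1). We know of no earlier proof that its eigenvectors are private for all inputs under Ky Fan or spectral-norm calibration. For vectors, the corresponding one-shot top-$k$ theorem is due to Qiao, Su and Zhang (2021). Hu et al. (2026) obtain amplification from a random projection drawn independently of the data, whereas our projection depends on both data and noise.

Spectral-norm adjacency appears in Kapralov and Talwar (2013) and Hardt and Price (2014). The noise in Hardt and Price's power method grows with the square root of an iteration count of order $(\lambda_k/\Delta_k)\log d$, and their low-rank approximation has rank $2k$. Theorem 2 has rank $k$ and no gap dependence. The method of d'Orsi and Novikov (2025) perturbs the projector and needs an eigengap. For $k=1$ and sub-Gaussian vectors, Gu et al. (2026) obtain gap-free rates, with the analogue of linear dependence on $\kappa$, by an iteration. The point of Theorem 3 is that a single draw of noise suffices, for every $k$.

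Appendix C uses the characteristic flow of random matrix theory (see von Soosten and Warzel, 2019). Centering an observable and bounding it between two resolvents is the standard route to eigenstate thermalization. Cipolloni, Erdős and Henheik (2023) and Erdős, Henheik and Riabov (2026) do this at edges and cusps, and Ghosal and Remy (2026) prove related estimates for large deformations. We follow this method and prove the version that privacy needs, which is uniform in $A$, has only logarithmic losses, and uses the projected norm.

**Open Problems and Conclusion.** Spectral truncation reduces the relevant sensitivity of Gaussian input perturbation from the Frobenius norm to the Ky Fan $(2,k)$ norm. We have not optimized the constants or the powers of $L$, and they are too large for direct use in practice. We do not know whether the logarithmic dependence on $d$ can be removed, or whether the filter can be made efficient on all inputs.

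## A Math Preliminaries

We write $\langle U,U'\rangle=\operatorname{tr}(UU'^*)$ and use the following standard facts.

**(F1)** For $G\sim\mathrm{GOE}_d(\sigma^2)$, we have $\Pr(\|G\|_2>2\sigma\sqrt d+2\sigma\sqrt x)\le2e^{-x}$ (Davidson and Szarek, 2001).

**(F2)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

**(F3)** Parametrize a symmetric $W$ by its top-$j$ projector $P$ and its restrictions $W_1,W_2$ to the range and kernel of $P$. Splitting the Vandermonde factor in Weyl's integration formula gives
$$dW\propto\prod_{i\le j}\det\big(\lambda_i(W_1)I-W_2\big)\,\mathbf 1\{W_2\prec\lambda_j(W_1)I\}\,dW_1\,dW_2\,dP .$$

**(F4)** Let $\mathcal M$ be a real continuous local martingale started at zero, and let $\lambda>0$. Then $\Pr\big(\sup_t(\mathcal M_t-\frac\lambda2\langle\mathcal M\rangle_t)\ge x/\lambda\big)\le e^{-x}$. In particular, if $\langle\mathcal M\rangle\le v$, then $\sup_t\mathcal M_t\le\sqrt{2vx}$ with probability at least $1-e^{-x}$.

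**(F5)** For $\operatorname{Im}z>0$, the equation $m=\operatorname{tr}(A-z-m)^{-1}$ has a unique solution $m(z)$ with positive imaginary part. It equals $\int(x-z)^{-1}\nu(dx)$ for a positive measure $\nu$ of mass $d$ (Pastur, 1972; Biane, 1997).

**(F6)** If $X$ is symmetric and $0\preceq D\preceq D'$, then $\operatorname{tr}(DXDX)\le\operatorname{tr}(D'XD'X)$.

**Lemma 2 (Moving the base point).** *If $\|A'-A\|_{A,\sigma}\le t\le\sigma/2$, then $\|\cdot\|_{A',\sigma+2t}\le e^{3t/\sigma}\|\cdot\|_{A,\sigma}$.*

*Proof.* Assume $t>0$ and put $D=A'-A$. Let $H,H'$ be the resolvents of $A,A'$ at a point $\omega$ with $1/\|H'\|_F\ge\sigma+2t$. By conjugation, assume $\operatorname{Im}\omega>0$. We have $H=H'(I+DH)$.

If $\sigma\|H\|_F\le1$, then $\|H-H'\|_F\le t\|H'\|_F\|H\|_F$, and so $1/\|H\|_F\ge\sigma+t$. The same implication holds at $\omega+iy$ for every $y\ge0$, because $\|H'\|_F$ decreases in $y$. Its premise holds for large $y$, so by continuity it holds at $y=0$.

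Thus $\|DH\|_2\le t/\sigma$. It follows that $\|EH'\|_F\le\|EH\|_F/(1-t/\sigma)$ and $\|H\|_F\le(1+t/\sigma)\|H'\|_F$. Finally, $(1+x)/(1-x)\le e^{3x}$ on $[0,1/2]$. ∎

**Lemma 3 (Perturbation).** *Let $\Sigma\succeq0$ and $\|W-\Sigma\|_2\le x$. Then $\|\Sigma-T_k(W)\|_2\le\lambda_{k+1}(\Sigma)+2x$. The top-$k$ projectors $\hat P$ of $W$ and $P$ of $\Sigma$ satisfy $\Delta_k\|\hat P-P\|_F\le2\sqrt{2k}\,x$.*

*Proof.* The spectrum of $W-T_k(W)$ lies in $[\lambda_d(W),\lambda_{k+1}(W)]\subseteq[-x,\lambda_{k+1}(\Sigma)+x]$. This gives the first claim. For the second,
$$\tfrac{\Delta_k}2\|\hat P-P\|_F^2\le\langle\Sigma,P-\hat P\rangle\le\langle W-\Sigma,\hat P-P\rangle\le x\sqrt{2k}\,\|\hat P-P\|_F .$$
The first inequality follows by expanding in the eigenbasis of $\Sigma$. The second uses the optimality of $\hat P$ for $W$. ∎

## B Proofs

Let $N_0=C_0L$ for a sufficiently large absolute constant $C_0$.

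### B.1 Privacy of Algorithm 1

By Lemma 2, the hypothesis of Theorem 1 bounds both $\|A'-A\|_{A,\sigma}$ and $\|A'-A\|_{A',\sigma}$ by $2\varepsilon\sigma/\Gamma$. By symmetry and scaling, it suffices to take $\sigma=1$, $\|E\|_{A,1}\le1$ and $0\le t\le2\varepsilon/\Gamma$, and to prove
$$\Pr(T_k(A+G)\in\mathcal S)\le e^\varepsilon\Pr(T_k(A+tE+G)\in\mathcal S)+\delta. \tag{3}$$
If $d\le2N_0$, this follows from (1), since $\|E\|_F\le\sqrt d$. We therefore assume $d>2N_0$.

In this subsection $(\lambda_i,v_i)$ are the eigenpairs of $W=A+G$, whose spectrum is almost surely simple. A *cut* is a pair $(j,c)$ with $k<j\le d$ and $c\in\mathbb R$. Given a cut, let $P$ be the top-$j$ projector of $W$, and define
$$\Pi=I-P,\qquad X=E-cI,\qquad\Xi=X-\Pi X\Pi,$$
$$D_i=\sum_{l>j}\frac{v_lv_l^\top}{\lambda_i-\lambda_l},\qquad B_i=D_i^{1/2}XD_i^{1/2}\qquad(i\le j).$$
Put $\Lambda=CL\sqrt{k+L^3}$ and $\tau=\sqrt L/\Lambda$. Let $\mathcal G_{j,c}$ be the event that
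$$\|\Xi\|_F^2+\sum_{i\le j}\|B_i\|_F^2\le\Lambda^2\qquad\text{and}\qquad\max_{i\le j}\tau\|B_i\|_2\le\tfrac12 .$$

**Lemma 4 (A good cut exists).** *There is a deterministic family of at most $11d^3$ cuts such that, with probability at least $1-\delta/4$, the event $\mathcal G_{j,c}$ holds for one of them.*

This lemma is proved in Appendix C.3.

*Proof of Theorem 1.* We prove (3) for the richer output $O=(P_{k+1},Y)$. Here $P_{k+1}$ is the top-$(k+1)$ projector and $Y$ is the soft truncation.

*Log-concavity.* Apply (F3) with $j=k+1$ and write $W_1=Y+sP_{k+1}$. With respect to a measure that does not depend on $t$, the output on input $A+tE$ has density
$$p_t(O)=\int e^{-\|Y+sP_{k+1}+W_2-A-tE\|_F^2/4}\prod_{i\le k+1}\det\big((\lambda_i(Y)+s)I-W_2\big)\mathbf 1\{W_2\prec sI\}\,ds\,dW_2 .$$
The determinants are taken on the kernel of $P_{k+1}$. The integrand is jointly log-concave in $(t,s,W_2)$. By (F2), $t\mapsto\log p_t(O)$ is finite and concave for every $O$.

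*Change of variables.* Fix a cut, and let $\Phi_t(W)=W+t(cP+\Pi E\Pi)$ for $t=\pm\tau$. On $\mathcal G_{j,c}$ we have $I-tB_j\succ0$. This says that the shifted top block remains above the shifted bottom block. Hence $\Phi_t$ preserves $P$ and $O$ on this event.

In the coordinates of (F3), $\Phi_t$ translates $(W_1,W_2)$ for each fixed $P$. It is therefore injective on $\mathcal G_{j,c}$, with Jacobian $\prod_i\det(I-tB_i)$. Moreover $\Phi_t(W)-A-tE=G-t\Xi$. Integrating the density of $A+tE+G$ over the image of $\mathcal G_{j,c}\cap\{O\in\mathcal S\}$, for arbitrary $\mathcal S$, gives almost surely
$$\frac{p_t(O)}{p_0(O)}\ge\mathbb E[\mathbf 1_{\mathcal G_{j,c}}F_t\mid O],\qquad F_t=e^{t\langle G,\Xi\rangle/2-t^2\|\Xi\|_F^2/4}\prod_{i\le j}\det(I-tB_i).$$

The first-order terms cancel in the product $F_\tau F_{-\tau}$. On $\mathcal G_{j,c}$,
$$F_\tau F_{-\tau}=e^{-\tau^2\|\Xi\|_F^2/2}\prod_{i\le j}\det(I-\tau^2B_i^2)\ge e^{-2\tau^2\Lambda^2}=e^{-2L}.$$
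The conditional Cauchy–Schwarz inequality now yields
$$\frac{p_\tau(O)\,p_{-\tau}(O)}{p_0(O)^2}\ge e^{-2L}\Pr(\mathcal G_{j,c}\mid O)^2. \tag{4}$$

*The privacy loss.* Draw $O\sim p_0$. By Lemma 4 and Markov's inequality, with probability at least $1-\delta/2$ some cut in the family has $\Pr(\mathcal G_{j,c}\mid O)\ge1/(22d^3)$. By Markov's inequality again, $p_{-\tau}(O)/p_0(O)\le2/\delta$ with probability at least $1-\delta/2$. On both events, (4) gives
$$\log\frac{p_0(O)}{p_\tau(O)}\le2L+2\log(22d^3)+\log\frac2\delta\le3L .$$
We may take $\Gamma\ge6\sqrt L\Lambda$, so that $t\le\varepsilon\tau/(3L)\le\tau$. Concavity gives $\log(p_0/p_t)\le3Lt/\tau\le\varepsilon$ with probability at least $1-\delta$. This proves (3). ∎

*Proof of Corollary 1.* Adding a multiple of $I$ does not change $T_k$, so assume $\|A'-A\|_{(2,k)}\le s$. Write $A'-A=E_1+E_2$, where $E_1$ retains the $k$ eigenvalues of largest modulus. Then $\|E_1\|_F\le s$ and $\|E_2\|_2\le s/\sqrt k$. Apply (1) to the pair $(A,A+E_1)$ and Theorem 1 to the pair $(A+E_1,A')$, each with parameters $(\varepsilon/2,\delta/4)$. Chaining the two comparisons proves the claim. ∎

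### B.2 Utility of Algorithm 1 and Lower Bounds

*Proof of Proposition 1.* Let $e_1\ge\dots\ge e_d$ be the eigenvalues of $E$, with orthonormal eigenvectors $f_i$. Let $P$ project onto the span of $f_i+f_{d+1-i}$ for $i\le k$, and put $\Pi=I-P$. For $c\in[e_{d+1-k},e_k]$,
$$4\|\Pi EP\|_F^2=\sum_{i\le k}(e_i-e_{d+1-i})^2\ge\sum_{i\le k}\big[(e_i-c)^2+(c-e_{d+1-i})^2\big]\ge s^2 .$$

Take $A=\theta P$ and let $\theta\to\infty$. By first-order perturbation theory, the top-$k$ projector $\hat P$ of $A+E+G$ satisfies $\theta\,\Pi\hat PP\to\Pi(E+G)P$ almost surely. The same holds with $E$ replaced by zero. Indistinguishability can be tested on continuous $[0,1]$-valued functions, so it passes to the limit. In orthonormal coordinates, $\Pi GP$ has independent $\mathcal N(0,\sigma^2)$ entries, and the shift has length at least $s/2$. This proves the first claim. The second follows because the total variation distance is at most $e^\varepsilon-1+\delta\le3\varepsilon$. ∎

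*Proof of Theorem 2.* Part 1 follows from Theorem 1, (2), Lemma 3 and (F1).

Part 2 uses the fingerprinting method (Dwork et al., 2015). Put $q=k(d-k)$, $t=1/(12\sqrt d)$ and $s=t\sqrt q/(20\varepsilon)\ge t$. Let $Z$ and $Y_0$ be independent $(d-k)\times k$ matrices with i.i.d. centered Gaussian entries of variances $t^2$ and $s^2-t^2$. Set $Y=Y_0+Z$ and
$$A(Y)=\begin{pmatrix}\theta I_k&Y^\top\\Y&YY^\top/\theta\end{pmatrix}.$$
This matrix is positive semidefinite of rank $k$. We have $\Pr(\|Z\|_2>1/2)\le e^{-8d}$. For large $\theta$, the inputs $A(Y)$ and $A(Y_0)$ are therefore neighbors with probability at least $1-2e^{-8d}$.

Let $\hat Y$ be the lower-left block of the estimate on $A(Y)$, and put $U=\hat Y/\|\hat Y\|_F$, with $0/0=0$. Define $U_0$ in the same way from $A(Y_0)$. It is independent of $Z$, so $\mathbb E\langle U_0,Z\rangle=0$ and $\mathbb E|\langle U_0,Z\rangle|\le t$. Applying privacy conditionally on $(Y_0,Z)$ gives
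$$\mathbb E\langle U,Z\rangle\le(e^\varepsilon-1)t+2\delta t\sqrt q+2t\sqrt{2q}\,e^{-4d}\le4\varepsilon t .$$

On the other hand, $\mathbb E[Z\mid Y]=(t^2/s^2)Y$ and $\langle U,Y\rangle\ge\|Y\|_F-2\|\hat Y-Y\|_F$. Also $\mathbb E\|Y\|_F\ge\frac34s\sqrt q$. If $\mathbb E\|\hat Y-Y\|_F\le s\sqrt q/8$, we would get $\mathbb E\langle U,Z\rangle\ge t^2\sqrt q/(2s)=10\varepsilon t$, a contradiction. Since $\hat Y-Y$ has rank at most $k$,
$$\mathbb E\|\hat A-A(Y)\|_2\ge\frac{s\sqrt q}{8\sqrt k}=\Omega(\sqrt{dk}/\varepsilon).\qquad∎$$

### B.3 Privacy and Utility of Algorithm 2

*Proof of Lemma 1.* The implicit constants below do not depend on $C_1$. We have $bh/\sigma=O(1/C_1)$, so $r_\ell\le2r$ for $\ell\le2b$. Let the datasets $S,S'$ differ at index $i^*$.

*The weights are stable.* Removing one index from an $\ell$-good set moves its mean by at most $2r/(n/2)=h$ in the norm defining goodness. By Lemma 2, the remaining set is $(\ell+1)$-good. Hence $\min_i\ell_i$, and each $\ell_i$ with $i\ne i^*$, changes by at most one between $S$ and $S'$. In particular, the test in step 2 is $(\varepsilon/2)$-DP.

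If either minimum exceeds $b$, both runs return $\perp$ with probability at least $1-\delta$, and we are done. Otherwise each dataset has at most $b$ weights different from one. Consequently $\|w-w'\|_1\le1+2b/b=3$.

*The means are close.* Write $\|\cdot\|_B$ for $\|\cdot\|_{B,\sigma'}$, where $\sigma'=\sigma/8+O(bh)$ may increase at each use of Lemma 2. For large $C_1$, it stays below $\sigma/2$.

Fix a $b$-good set $\mathcal I_0$ for $S$. A sample of positive weight in either dataset belongs to a $2b$-good set $\mathcal I$ for that dataset. The set $\mathcal J=(\mathcal I\cap\mathcal I_0)\setminus\{i^*\}$ omits at most $4b$ indices, and the datasets agree on it. Therefore
$$\|\bar A_{\mathcal J}-\bar A_{\mathcal I}\|_{\bar A_{\mathcal I}}=O(bh),\qquad\|\bar A_{\mathcal J}-\bar A_{\mathcal I_0}\|_{\bar A_{\mathcal I_0}}=O(bh).$$
By Lemma 2, $\|\cdot\|_{\bar A_{\mathcal J}}$ is at most twice each of these two norms. In particular $\|\bar A_{\mathcal I_0}-\bar A_{\mathcal J}\|_{\bar A_{\mathcal J}}=O(bh)$. A further application gives $\|\cdot\|_{\bar A_{\mathcal I_0}}\le4\|\cdot\|_{\bar A_{\mathcal I}}$.

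By comparison with a sample in $\mathcal J$, every sample of positive weight is thus within $O(r)$ of $\bar A_{\mathcal I_0}$ in $\|\cdot\|_{\bar A_{\mathcal I_0}}$. In this norm, $\bar A_w-\bar A_{\mathcal I_0}$ has size $O(bh)$, because $w=1$ on $\mathcal I_0$. Likewise $\bar A_w-\bar A'_{w'}$ has size $O(r/n)$, because $\|w-w'\|_1\le3$ and both total weights exceed $n/2$.

A last application of Lemma 2 gives
$$\|\bar A'_{w'}-\bar A_w\|_{\bar A_w,\sigma/2}=O(r/n)\le\varepsilon\sigma/(2\Gamma).$$
Theorem 1 with parameter $\varepsilon/2$, composed with the test, completes the proof. ∎

*Proof of Theorem 3.* Let $\bar A$ be the full average. The matrix $\bar A^{(i)}=\bar A-(A_i-\Sigma)/n$ is independent of $A_i$. Apply A.4 to all pairs of vectors in an eigenbasis of $\bar A^{(i)}$. By (2) and a union bound, with probability at least $1-\zeta/2$,
$$\|A_i-\Sigma\|_{\bar A^{(i)},\sigma/16}\le r/4\quad\text{for all }i.$$
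Lemma 2 with $t=r/(4n)$ gives $\|A_i-\Sigma\|_{\bar A,\sigma/8}\le r/2$. So $[n]$ is $0$-good, all weights equal one, and the test passes with probability at least $1-\delta$.

The output is then $T_k(\bar A+G)$. By matrix Bernstein (Tropp, 2012) and (F1), with probability at least $1-\zeta/2$,
$$\|\bar A+G-\Sigma\|_2\le\tilde O\big(\lambda_1\sqrt{V/n}+\lambda_1M/n+\sigma\sqrt d\big).$$
Both bounds now follow from Lemma 3. ∎

## C A Resolvent Analysis of the Perturbed Matrix

This appendix proves Lemma 4. We keep $\sigma=1$, $\|E\|_{A,1}\le1$ and $d>2N_0$.

### C.1 Setting and the One-Resolvent Bound

For $z=\mu+i\eta$ with $\eta>0$, let $m=m(z)$ be as in (F5), and put
$$\rho=\operatorname{Im}m,\qquad\omega=z+m,\qquad H=(A-\omega)^{-1},\qquad N(z)=\eta\rho .$$
Taking imaginary parts in $m=\operatorname{tr}H$ gives
$$\|H\|_F^2=\frac\rho{\eta+\rho}<1,\qquad\rho\le|\operatorname{tr}H|\le\sqrt d. \tag{5}$$
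In particular, $\|EH\|_F\le\|H\|_F$. By (F5) and (5), $N(\mu+i\eta)$ increases continuously from $0$ to $d$ as $\eta$ grows. It is a smoothed count of the eigenvalues within distance $\eta$ of $\mu$.

Let $G_t$ be a symmetric matrix Brownian motion with $G_1=G$. For complex $Y$, its Itô rules are
$$dG\,Y\,dG=\big((\operatorname{tr}Y)I+Y^\top\big)dt,\qquad|\operatorname{tr}(Y\,dG)|^2\le2\|Y\|_F^2\,dt .$$
For $t\in[0,1]$, define
$$z_t=z+(1-t)m,\quad\eta_t=\operatorname{Im}z_t,\quad R_t=(A+G_t-z_t)^{-1},\quad J_t=\operatorname{Im}R_t=\eta_tR_tR_t^*,\quad\theta_t=\operatorname{tr}R_t-m .$$
Thus $R_0=H$, $\theta_0=0$, and $J_1=J(z):=\operatorname{Im}(W-z)^{-1}$. We often omit time indices on random quantities. Itô's formula gives
$$dR=-R\,dG\,R+(\theta R^2+R^3)\,dt. \tag{6}$$
Since $d\eta_t=-\rho\,dt$, for $N=N(z)\ge1$ we have
$$\int_0^1\frac{dt}{\eta_t^2}\le\frac1N,\qquad\int_0^1\frac{\sqrt\rho\,dt}{\eta_t^{3/2}}\le\frac2{\sqrt N},\qquad\int_0^1\frac{\rho\,dt}{\eta_t}=\log\frac{\eta_0}{\eta_1}\le\log(1+d)\le L. \tag{7}$$

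We will use the following consequence of (6) twice. Suppose $|\theta|\le3\sqrt L/\eta_t$, let $Y\succeq0$ be real and adapted, and put $y=\operatorname{tr}(YJ)$. Then
$$\operatorname{tr}(Y\,dJ)\ \text{ has drift at most }\ \frac{4\sqrt L\,y}{\eta_t^2}\ \text{ and quadratic variation rate at most }\ \frac{2y^2}{\eta_t^2}. \tag{8}$$
Indeed, $\operatorname{Im}(\theta R^2+R^3)\preceq(|\theta|/\eta_t+\eta_t^{-2})J$, and $\|RYR\|_F\le\|RY^{1/2}\|_F^2=y/\eta_t$.

**Lemma 5 (One resolvent).** *If $N(z)\ge N_0/9$, then with probability at least $1-2e^{-L}$, for all $t\in[0,1]$,*
$$|\theta_t|<3\sqrt L/\eta_t\le\rho,\qquad\operatorname{tr}J_t\le2\rho,\qquad\operatorname{tr}(E^2J_t)\le2\rho .$$

*Proof.* Put $u=\eta_t\theta$ and stop when $|u|$ reaches $3\sqrt L$. Until then $|\theta|\le\rho$, so $\operatorname{tr}J\le2\rho$ and $\|R\|_F^2\le2\rho/\eta_t$. By (6),
$$du=u\big(\operatorname{tr}R^2-\rho/\eta_t\big)dt+\eta_t\operatorname{tr}R^3\,dt-\eta_t\operatorname{tr}(R^2dG).$$
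Let $q=\eta_t^2\|R^2\|_F^2\le\|R\|_F^2$. Then
$$\operatorname{Re}\operatorname{tr}R^2=\|R\|_F^2-2q\le\rho/\eta_t+|u|/\eta_t^2-2q,$$
$$2|u|\eta_t|\operatorname{tr}R^3|\le2|u|\sqrt q\,\|R\|_F\le q|u|^2+\|R\|_F^2 .$$
The Itô correction to $|u|^2$ is at most $2q\,dt$. Consequently
$$d|u|^2\le\Big(\frac{2|u|^3}{\eta_t^2}+\frac{6\rho}{\eta_t}-3q|u|^2\Big)dt+d\mathcal M,\qquad d\langle\mathcal M\rangle\le8q|u|^2dt .$$
By (F4), $\mathcal M-\frac38\langle\mathcal M\rangle\le\frac43L$ throughout, with probability at least $1-e^{-L}$. On this event (7) gives $|u|^2\le486L^{3/2}/N_0+6L+\frac43L<9L$. The stopping level is therefore never reached.

For the last bound, $y=\operatorname{tr}(E^2J)$ starts at $\eta_0\|EH\|_F^2\le\rho$. Stop also when it reaches $2\rho$. By (7), (8) and (F4), its increase is at most $C\rho\sqrt{L/N_0}<\rho$, with probability at least $1-e^{-L}$. ∎

### C.2 The Two-Resolvent Bound

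**Lemma 6 (Two resolvents).** *Let $z_*,z,z'$ have the same real part, with $\operatorname{Im}z,\operatorname{Im}z'\ge\operatorname{Im}z_*>0$ and $N(z_*)\ge N_0$. Let $H_*$ be the matrix $H$ at $z_*$, and set*
$$c=\langle EH_*,H_*\rangle/\|H_*\|_F^2\in[-1,1],\qquad X=E-cI .$$
*With probability at least $1-Cde^{-L}$, we have $\operatorname{tr}\big(J(z)XJ(z')X\big)\le\bar S:=10^4$.*

*Proof.* Primes denote the quantities attached to $z'$. Tildes denote either these quantities or their complex conjugates, and every estimate is made for both choices. Define
$$S=\operatorname{tr}(JXJ'X)=\eta_t\eta_t'\|RX\tilde R\|_F^2,\qquad\alpha=\operatorname{tr}(XR\tilde R),\qquad\beta=\operatorname{tr}(R\tilde R),\qquad g_t=1-t\beta_0 .$$
By (5), $|\beta_0|<1$. The resolvent identity gives
$$m-\tilde m=(\omega-\tilde\omega)\beta_0,\qquad z_t-\tilde z_t=(\omega-\tilde\omega)g_t. \tag{9}$$
The main drift of $S$ is at most $|\alpha|^2$, and we will compare $|\alpha_t|$ with $|\alpha_0/g_t|$.

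*Step 1: the deterministic term.* We claim that
$$\int_0^1|\alpha_0/g_t|^2\,dt\le256. \tag{10}$$
Apply (9) at $t=1$ to the pair $(z,\bar z_*)$. Together with (5), it gives
$$|1-\langle H,H_*\rangle|=\frac{|z-\bar z_*|}{|\omega-\bar\omega_*|}\le\frac{2\eta}{\eta+\rho}=2(1-\|H\|_F^2).$$
Hence $\|H-H_*\|_F^2\le4(1-\|H\|_F^2)$.

Put $U=\tilde H^*$, so that $\alpha_0=\langle XH,U\rangle$ and $\beta_0=\langle H,U\rangle$. The choice of $c$ makes $\langle XH_*,H_*\rangle=0$. Since $\|XU\|_F,\|XH_*\|_F\le2$,
$$|\alpha_0|=|\langle H-H_*,XU\rangle+\langle XH_*,U-H_*\rangle|\le4\|H-H_*\|_F+2\|H-U\|_F .$$
Thus $|\alpha_0|^2\le128(1-\|H\|_F^2)+8\|H-U\|_F^2$. On the other hand,
$$2(1-\operatorname{Re}\beta_0)=\|H-U\|_F^2+(1-\|H\|_F^2)+(1-\|U\|_F^2).$$
So $|\alpha_0|^2\le256(1-\operatorname{Re}\beta_0)$. This proves (10), because $\int_0^1|g_t|^{-2}dt\le1/(1-\operatorname{Re}\beta_0)$.

*Step 2: control of $\beta$.* We claim that, with probability at least $1-Cde^{-L}$,
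$$\int_0^1|\beta_t-\beta_0/g_t|\,dt<1. \tag{11}$$
Fix $t>0$. Let $m_t(w)$ be the Stieltjes transform solving $m_t=\operatorname{tr}(A-w-tm_t)^{-1}$, which is obtained by rescaling (F5). Put $\Theta(w)=\operatorname{tr}(A+G_t-w)^{-1}-m_t(w)$. Uniqueness gives $m_t(z_t)=m$, and likewise $m_t(\tilde z_t)=\tilde m$. By (9),
$$\beta_t-\beta_0/g_t=\frac{\Theta(z_t)-\Theta(\tilde z_t)}{z_t-\tilde z_t},$$
read as a derivative when the points coincide.

If $|w-z_t|\le\eta_t/2$, the Stieltjes representation gives $\operatorname{Im}w\operatorname{Im}m_t(w)\ge\eta_t\rho/9\ge N_0/9$. Apply Lemma 5 to $A/\sqrt t$ at $w/\sqrt t$, with $E=0$. Since always $|\operatorname{Im}w||\Theta(w)|\le2d$, we obtain
$$\mathbb E\big(|\operatorname{Im}w||\Theta(w)|-3\sqrt L\big)_+\le4de^{-L}.$$
The same holds at $w=\tilde z_t$.

If $|z_t-\tilde z_t|\ge\eta_t/4$, bound the divided difference directly. Otherwise, Cauchy's formula bounds it by $4/\eta_t$ times the average of $|\Theta|$ on the circle $|w-z_t|=\eta_t/2$. In both cases,
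$$|\beta_t-\beta_0/g_t|\le(24\sqrt L+Z_t)(\eta_t^{-2}+\eta_t'^{-2}),\qquad Z_t\ge0,\quad\mathbb EZ_t\le Cde^{-L}.$$
Now (11) follows from (7) and Markov's inequality.

*Step 3: control of $\alpha$.* From now on, stop all processes at the first time one of the following happens:

- $S$ reaches $\bar S$;
- $\eta_t|\theta|$ or $\eta'_t|\theta'|$ reaches $3\sqrt L$;
- the running integral in (11) reaches one, for either choice of tilde.

By Lemma 5 and Step 2, the last two causes have total probability at most $Cde^{-L}$. From (6),
$$d\alpha=\beta\alpha\,dt+\operatorname{tr}(\tilde RXR\,F)\,dt+d\mathcal N,\qquad F=\theta R+\tilde\theta\tilde R+R^2+\tilde R^2+R\tilde R,$$
where $d\mathcal N=-\operatorname{tr}\big((R\tilde RXR+\tilde RXR\tilde R)\,dG\big)$. Before the stopping time,
$$\|F\|_F\le C\sqrt L\Big(\frac{\sqrt\rho}{\eta_t^{3/2}}+\frac{\sqrt{\rho'}}{\eta_t'^{3/2}}\Big),\qquad|d\mathcal N|^2\le\frac{4\bar S}{\eta_t\eta'_t}(\eta_t^{-2}+\eta_t'^{-2})\,dt .$$

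Let $\Psi_t=\exp\int_0^t\beta_s\,ds$. Since $1/g_t=\exp\int_0^t(\beta_0/g_s)\,ds$, we have $e^{-1}\le|g_t\Psi_t|\le e$. Variation of constants gives
$$\alpha_t=\Psi_t\Big(\alpha_0+\int_0^t\Psi_s^{-1}\big[\operatorname{tr}(\tilde RXR\,F)\,ds+d\mathcal N_s\big]\Big).$$

The deterministic function $\phi_t=|g_t|/\sqrt{\eta_t\eta_t'}$ is nondecreasing. To see this, put $x=\|H\|_F^2$ and $x'=\|H'\|_F^2$. Then
$$\Big|\frac{\beta_0}{g_t}\Big|\le\frac{\sqrt{xx'}}{1-t\sqrt{xx'}}\le\sqrt{\frac{x}{1-tx}\cdot\frac{x'}{1-tx'}}=\sqrt{\frac{\rho\rho'}{\eta_t\eta'_t}},$$
while $(\log\phi_t)'=-\operatorname{Re}(\beta_0/g_t)+\frac12(\rho/\eta_t+\rho'/\eta'_t)$. Also $\phi_1/\phi_0\le2(1+d)$ by (7).

By (7), the drift integral in the formula for $\alpha_t$ is at most $C\phi_t\sqrt{\bar SL/N_0}$. The stochastic integral has quadratic variation at most $C\phi_t^2\bar S/N_0$. Split $[0,1]$ into $O(\log d)$ intervals on which $\phi$ at most doubles. Apply (F4) to the real and imaginary parts up to the end of each interval. With probability at least $1-Cde^{-L}$, at all times before stopping,
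$$|\alpha_t|\le e\,|\alpha_0/g_t|+C\sqrt{\frac{\bar SL}{N_0\eta_t\eta_t'}} .$$
By (7) and (10), it follows that
$$\int|\alpha_t|^2dt\le512e^2+C\bar SL/N_0^2. \tag{12}$$

*Step 4: control of $S$.* We have $S_0\le\|XH\|_F\|XH'\|_F\le4$, and
$$dS=\operatorname{tr}(XJ'X\,dJ)+\operatorname{tr}(XJX\,dJ')+\operatorname{tr}(dJ\,X\,dJ'X).$$
By (7), (8) and (F4), the first two terms contribute at most $C\bar S\sqrt{L/N_0}$, with probability at least $1-2e^{-L}$.

Expanding the imaginary parts writes the third term as a signed average of four terms. They are the following, for the two choices of tilde, and their conjugates:
$$\operatorname{tr}(R\,dG\,RX\tilde R\,dG\,\tilde RX)=\big(\alpha^2+\operatorname{tr}[(\tilde RXR)^2]\big)dt .$$
Each has modulus at most $(|\alpha|^2+\bar S/(\eta_t\eta'_t))\,dt$. By (7) and (12), up to the stopping time,
$$S\le4+512e^2+C\bar S\sqrt{L/N_0}<\bar S,$$
provided $C_0=N_0/L$ is large enough. Outside an event of probability $Cde^{-L}$, no stopping therefore occurs, and $S_1\le\bar S$. ∎

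### C.3 Finding a Good Cut

*Proof of Lemma 4.* Consider the points $\mu\in d^{-1/2}\mathbb Z$ within distance $4\sqrt d+1$ of the spectrum of $A$. There are at most $11d^2$ of them. For each one, define $\eta_*$ by $N(\mu+i\eta_*)=N_0$. By (5), $\eta_*\ge N_0/\sqrt d$. Put $z^{(p)}=\mu+i2^p\eta_*$ for $0\le p\le\lceil\log_2d\rceil$, and let $c(\mu)$ be the constant of Lemma 6 for $z_*=z^{(0)}$. Our family consists of all cuts $(j,c(\mu))$.

Apply Lemma 5 at all these points, and Lemma 6 to all pairs with the same $\mu$. By (F1), we may also require $\|G\|_2\le4\sqrt d$. The total failure probability is at most $\mathrm{poly}(d)e^{-L}\le\delta/4$. We work on the complementary event.

*Counting eigenvalues.* The spectral projector $P_\mu$ of $W$ on $[\mu-\eta_*,\mu+\eta_*]$ satisfies $P_\mu\preceq2\eta_*J(z^{(0)})$. Lemma 5 gives
$$\operatorname{rank}P_\mu\le4N_0,\qquad\|EP_\mu\|_F^2\le4N_0 .$$
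Every eigenvalue of $W$ is within $d^{-1/2}$ of a grid point. Hence $\|Ev_i\|_2^2\le4N_0$ for every $i$.

*Choosing the cut.* Take a grid point $\mu$ with $|\mu-\lambda_{k+1}|\le d^{-1/2}\le\eta_*/4$, and let $c=c(\mu)$. The interval $[\mu-\eta_*,\mu-\eta_*/2]$ contains an open subinterval of length $\eta_*/(10N_0)$ with no eigenvalue. Let $j$ be the number of eigenvalues above this subinterval. Then $k<j\le k+4N_0$, and
$$\|\Xi\|_F^2\le2\|XP\|_F^2\le CL(k+L).$$

*Bounding the Jacobian terms.* For every $x\ge\eta_*/2$,
$$\frac1x\le4\sum_p\frac{2^p\eta_*}{x^2+4^p\eta_*^2}+\frac1{\sqrt d}.$$
Indeed, if $x<\sqrt d$, then some $2^p\eta_*$ lies in $[x,2x]$. Therefore
$$D:=\sum_{l>j}\frac{v_lv_l^\top}{\mu-\lambda_l}\preceq4\sum_pJ(z^{(p)})+\frac I{\sqrt d}.$$
Substitute this bound into $\operatorname{tr}(DXDX)$ using (F6), and expand. There are $O(L^2)$ terms, each of them $O(1)$:

- terms with two resolvents are bounded by Lemma 6;
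- terms with one resolvent satisfy $\operatorname{tr}(X^2J)/\sqrt d\le8\rho/\sqrt d\le8$, by Lemma 5 and (5);
- the remaining term is $\operatorname{tr}(X^2)/d\le4$, by (2).

Hence $\operatorname{tr}(DXDX)\le CL^2$.

If $\lambda_i\ge\mu$, then $D_i\preceq D$. At most $4N_0$ indices $i\le j$ have $\lambda_i<\mu$. For these, the empty subinterval gives $D_i\preceq11N_0D$. Since $\|B_i\|_F^2=\operatorname{tr}(D_iXD_iX)$, (F6) yields
$$\sum_{i\le j}\|B_i\|_F^2\le CL^2(k+L^3),\qquad\max_{i\le j}\|B_i\|_2\le CL^2 .$$
Thus $\mathcal G_{j,c}$ holds once the constant in $\Lambda$ is large enough. ∎
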